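\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Collapse onto the integers in the Laplacian spectra of
one-dimensional random geometric graphs of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Laplacian spectrum of a random geometric graph on a circle has peaks at
the integers, caused by symmetric motifs, and a continuous part between them.
We determine what happens to the continuous part when the mean degree, about
$2z$, is large and the connection range is at most one eighth of the
circumference. It collapses onto the integers. The ensemble-averaged fraction
of eigenvalues with fractional part in any fixed interval bounded away from
$0$ and $1$ is proved to be of exact order $z^{-1/6}$. The offset of a random
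eigenvalue from the nearest integer, multiplied by $\sqrt z$, has a limit law.
We express this law through two Gaussian variables and Dyson's disordered
chain with explicit heavy-tailed masses.
\end{abstract}
\maketitle

The Laplacian spectrum of a network links its structure to the processes that
run on it, and in spatial networks this spectrum has a pronounced arithmetic
character. Nyberg, Gross, and Bassler~\cite{ngb} found that the
ensemble-averaged spectrum of a random geometric graph (RGG) divides into
peaks at the integers and a continuous remainder. They traced the peaks mainly
to Type-I orbits, which are cliques of vertices with the same outside
neighbors. In one dimension and at large mean degree, these orbits supply one
third of the eigenvalues. Later work examined how the abundance of orbits
depends on dimension~\cite{dk}. The limit theorems for growing degree in
Refs.~\cite{rai,hca,aabr} concern normalized matrices and do not resolve the
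unit spacing between the peaks. Near the integers, the continuous part has
been studied numerically~\cite{sd1,sd2}. To our knowledge, nobody has asked
where it goes, relative to the integers, as the degree grows. Here we show
that in one dimension it is drawn into the peaks, and we find both the rate of
this collapse and the resulting line shape.

We use the model of Ref.~\cite{ngb}, with $N$ vertices and connection range
$r$, and multiply all lengths by $N$. The vertices are then independent and
uniform on a circle of circumference $N$, and two are connected if their
distance is less than $z=Nr$. \emph{Throughout we assume $r\le1/8$.} The limit
$z\to\infty$ includes the intensive limit of fixed $r$, and it also allows $z$
to grow arbitrarily slowly with $N$. Let $\LL$ be the degree matrix minus the
adjacency matrix. Draw a graph, choose one of the $N$ eigenvalues of $\LL$
uniformly, and let $\Theta\in[-\frac12,\frac12)$ be that eigenvalue minus the
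nearest integer. Probabilities for $\Theta$ are thus ensemble-averaged
fractions of the spectrum. The letter $C$ denotes absolute constants.

\medskip\noindent
\emph{Theorem 1.} (a) For $0<\varepsilon<\frac12$,
\begin{equation}
\PP(|\Theta|>\varepsilon)\le C(\varepsilon\sqrt z)^{-1/3}.
\end{equation}
(b) Given $0<\delta<1$ and $0<\theta_0<\frac12$, there are $c,\tau_0>0$ such
that, whenever $\tau_0/\sqrt z\le|\theta|\le\theta_0$,
\begin{equation}
\PP(|\Theta-\theta|\le\delta|\theta|)\ge c\,(|\theta|\sqrt z)^{-1/3}.
\end{equation}

\medskip
In particular, fix an interval of positive length with closure in $(0,1)$. For
large $z$, the expected fraction of eigenvalues with fractional part in that
interval lies between two positive multiples of $z^{-1/6}$. At fixed $r$ their
expected number is of order $N^{5/6}$.

The line shape involves a disordered chain of the kind introduced by
Dyson~\cite{dyson}. Take independent integer masses $a_1,a_2,\dots$ with
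\begin{equation}\label{mass}
\E\,s^{a_j}=\frac1{1+2\sqrt{1-s}},
\end{equation}
and consider the $m-1$ eigenvalues $\mu$ of
\begin{equation}\label{chain}
a_jV_j=\mu\,(2V_j-V_{j-1}-V_{j+1}),\quad V_0=V_m=0 .
\end{equation}
They are the inverse squared frequencies of the chain. Let $f_m(x)$ be the
expected number exceeding $x$. Pinning one mass splits a chain in two, so the
min-max principle gives $f_m+f_{m'}\le f_{m+m'}\le f_m+f_{m'}+1$. Hence
$f_m/m$ converges, uniformly in $x$, to the tail $\PP(\mu>x)$ of a finite
random variable $\mu\ge0$.

\medskip\noindent
\emph{Theorem 2.} As $z\to\infty$,
\begin{equation}\label{shape}
\sqrt z\,\Theta\;\longrightarrow\;-\Gamma\mu,\qquad
\Gamma=\frac1{W_1}+\frac1{W_{-1}},
\end{equation}
in distribution. Here $W_1,W_{-1},\mu$ are independent and $W_{\pm1}$ are
centered Gaussians of variance $2$.

\medskip
Each vanishing mass gives one zero eigenvalue in Eq.~\ref{chain}. The limit
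law therefore has an atom of weight $\PP(a_1=0)=1/3$ at zero, which is the
weight of the Type-I orbits. The other two thirds have a symmetric density,
because $\Gamma$ does. Theorems 1 and 2 together show that
$\PP(|\Gamma\mu|>t)$ is of order $t^{-1/3}$ for large $t$. This agrees with
the known exponent $\alpha/(1+\alpha)$ for chains with disorder of tail index
$\alpha$~\cite{abso,bt}, since our masses have $\alpha=1/2$.

The mechanism is the following. Call the degree of a vertex plus one its
\emph{level}. A vector with zero sum on a few nearby vertices of level $k$
fails to be an eigenvector only at vertices about a distance $z$ away. The
levels there typically differ from $k$ by an amount of order $\sqrt z$, so the
eigenvalue shifts by only about $z^{-1/2}$. Perturbation theory about the
degree matrix has been used for other random networks~\cite{hn}. Since the
adjacency matrix is not small here, we will instead solve the eigenvalue
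equation exactly at most vertices and bound the error at the others.

To do this, take an arc $I=x+[0,\ell]$ with $\ell\le z/2$. Its seven copies
$I_j=I+jz$, $|j|\le3$, are disjoint. Let $X_j$ be the set of $t\in[0,\ell]$
for which $x+t+jz$ is a vertex. Almost surely these sets are disjoint. Put
$p=\sum_j\#X_j$ and $X_j(t)=\#(X_j\cap(0,t])$. Let $q_j(t)$ count the vertices
in $x+t+jz+(-z,z]$. For $t\in X_j$ this is the level of the corresponding
vertex, and
\begin{equation}\label{walk}
q_j(t)-q_j(0)=X_{j+1}(t)-X_{j-1}(t),\quad |j|\le2 .
\end{equation}
Given an integer $k$ and a real $\lambda$ with $|\lambda-k|<\frac12$, define
\begin{gather*}
S=\{t\in X_0:q_0(t)=k\},\qquad n=\#S,\\
\Delta=\min_{1\le|j|\le2}\ \min_{t}|q_j(t)-\lambda|,\qquad\kappa=p/\Delta,\\
H(t)=\sum_{s\in X_0\setminus S,\ s\le t}\frac1{q_0(s)-\lambda},\qquad
h=\max_t|H(t)| .
\end{gather*}
Suppose that $\Delta\ge1$. We extend any $v\in\mathbb R^S$ linearly to a
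vector $u$ supported on the copies with $|j|\le2$. Write $u_j(t)$ for its
entry at $t\in X_j$, and let $U_j(t)=\sum_{s\le t}u_j(s)$, with $U_j=0$ for
$|j|\ge3$. Set $u_0=v$ on $S$. At all other points of the five copies, taken
in order of increasing $t$, set
\begin{equation}\label{rec}
u_j(t)=\frac{U_{j+1}(t)-U_{j-1}(t)}{q_j(t)-\lambda}.
\end{equation}
With $G=U_1-U_{-1}$, define two errors,
\[
e_0=\|(k-\lambda)v-G\|_S,\qquad e_1=\max_\pm\|U_{\pm2}\|_{X_{\pm3}},
\]
where the subscript gives the set on which the Euclidean norm is taken.

\medskip\noindent
\emph{Lemma.} Fix $k$ and $\lambda$. Suppose that each arc in a disjoint
family has $\Delta\ge1$ and a subspace $E_I\subset\mathbb R^S$ on which
$e_0\le\varepsilon_0\|v\|$ and $e_1\le\varepsilon_1\|v\|$. Then $\LL$ has at
least $\sum_I(\dim E_I-5)$ eigenvalues within $\varepsilon_0+2\varepsilon_1$
of $\lambda$.

\medskip
To prove this, impose on each arc the five conditions $U_j(\ell)=0$, $|j|\le2$.
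The neighborhood of the vertex $t\in X_j$ covers $I_{j-1}$ after $t$, all of
$I_j$, and $I_{j+1}$ before $t$. At that vertex, therefore,
$\LL u=q_ju_j-U_{j+1}+U_{j-1}$. The neighborhood of a vertex outside the seven
copies either contains or misses each of the five inner copies, so $\LL u=0$
there. By Eq.~\ref{rec}, $(\LL-\lambda)u$ equals $(k-\lambda)v-G$ on $S$,
equals $\pm U_{\pm2}$ on $X_{\pm3}$, and vanishes elsewhere.

Now add the vectors from all the arcs. Within each of the three kinds of
residual, different arcs have disjoint supports. The total residual thus has
norm at most $(\varepsilon_0+2\varepsilon_1)\|v\|$, where $v$ collects all the
inputs. Since $\Delta\ge1$, the copies with $1\le|j|\le2$ contain no vertex of
level $k$. Hence the sum $u$ still equals $v$ on every $S$, and
$\|u\|\ge\|v\|$. The min-max principle for $(\LL-\lambda)^2$ gives the Lemma.

The errors are controlled by $K(t)$, the sum of the total variations of $U_1$
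and $U_{-1}$ up to $t$. Assume $\kappa\le\frac12$. Equation~\ref{rec} for
$j=\pm2$ gives $|U_{\pm2}(t)|\le\kappa K(t)$. Inserting this into the
equations for $j=\pm1$ gives
\begin{gather}
K(t)\le2\sum_\pm\sum_{s\in X_{\pm1},\,s\le t}
\frac{|U_0(s)|}{|q_{\pm1}(s)-\lambda|},\label{K}\\
\Big|G(t)+\sum_\pm\sum_{s\in X_{\pm1},\,s\le t}
\frac{U_0(s)}{q_{\pm1}(s)-\lambda}\Big|\le\kappa^2K(t).\label{G}
\end{gather}
With $V(t)=\sum_{s\in S,\,s\le t}v(s)$, the equation for $j=0$ and summation
by parts give
\begin{equation}\label{U}
U_0(t)-V(t)=\!\int_0^t\!G\,dH,\quad
\Big|\int_0^t\!G\,dH\Big|\le2hK(t^-).
\end{equation}
It follows that $K(\ell)\le2\kappa[\sqrt n\|v\|+2hK(\ell)]$. Also
$e_1\le\kappa\sqrt p\,K(\ell)$. If $h\kappa\le\frac18$ as well, we obtain
\begin{equation}\label{small}
\begin{gathered}
K(\ell)\le4\kappa\sqrt n\,\|v\|,\qquad\|G\|_S\le4\kappa n\|v\|,\\
e_1\le4\kappa^2\sqrt{pn}\,\|v\| .
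\end{gathered}
\end{equation}

We also need the law of an arc and of the level differences
$D_j=q_j(0)-q_0(0)$, $1\le|j|\le2$. If $\xi_i$ counts the vertices between
$I_i$ and $I_{i+1}$, then
\begin{equation}\label{D}
D_j=\xi_{j-1}+\xi_j-\xi_{-1}-\xi_0+O(p),
\end{equation}
where the last term is determined by the sets $X_i$. We use two facts.

(i) For a fixed arc, the law of the vertices in $x+[-3z,3z+\ell]$ is at most
$C$ times that of a unit-rate Poisson process. Indeed, let $\Pi_y$ be Poisson
with mean $y$. The density at a configuration of $i$ points is
$\PP(\Pi_{N-6z-\ell}=N-i)/\PP(\Pi_N=N)$, which is bounded because
$N-6z-\ell\ge3N/16$.

(ii) Let the arc start at a given vertex, and let $z\to\infty$ with
$\ell=o(\sqrt z)$. By the Poisson approximation of the binomial law, the $X_j$
are within $o(1)$ in total variation of independent unit-rate Poisson
processes, with the point $0$ added to $X_0$. Given any such sets with
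$p=o(\sqrt z)$, the $\xi_i$ are multinomial counts of cells of equal size. The
four linear forms in Eq.~\ref{D} are linearly independent and have zero
coefficient sums. By the central limit theorem, $(D_j/\sqrt z)$ converges
conditionally to a nondegenerate centered Gaussian vector $(W_j)$. The forms
for $j=\pm1$ are $\xi_1-\xi_{-1}$ and $\xi_{-2}-\xi_0$, so $W_{\pm1}$ are
independent with variance $2$.

\medskip
We can now prove Theorem 2. Fix $m\ge2$ and start at a vertex, whose level we
call $k$. Let $0=t_1<\dots<t_m$ locate the first $m$ vertices of that level,
and use the arc that ends at $t_m$. By Eq.~\ref{walk}, $X_1$ and $X_{-1}$ have
the same number $a_j$ of points in $(t_j,t_{j+1})$.

In the Poisson limit, successive points of $X_0\cup X_1\cup X_{-1}$ have
independent types, each with probability $1/3$, and $q_0$ is a simple random
walk. When the walk is at $k$, the next point is a vertex of level $k$ with
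probability $1/3$. Otherwise it begins an excursion, whose number of upward
steps has generating function $1-\sqrt{1-s}$. The $a_j$ are therefore
independent with generating function
$\frac13[1-\frac23(1-\sqrt{1-s})]^{-1}$, which is Eq.~\ref{mass}. In
particular $t_m$ is finite. Applying (ii) with arbitrarily large fixed $\ell$
shows that in the graph, as $z\to\infty$, our arc exists with probability
tending to one, that $t_m$ and $p$ are bounded in probability, and that the
$a_j$ and $\Gamma_z=\sqrt z\,(1/D_1+1/D_{-1})$ converge jointly to the
independent masses and $\Gamma$.

Fix a real $y$ and take $\lambda=k+y/\sqrt z$. Then $h\le2p$ and
$\kappa=O_{\PP}(z^{-1/2})$. Write $V_j=v(t_1)+\dots+v(t_j)$ and
$(T_0v)_i=-\sum_{j<i}a_jV_j$. Equations~\ref{G}--\ref{small} give, uniformly
for $\|v\|=1$,
\begin{equation}\label{eff}
\begin{aligned}
\sqrt z\,e_0&=\|(\Gamma_zT_0+y)v\|+o_{\PP}(1),\\
\sqrt z\,e_1&=o_{\PP}(1).
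\end{aligned}
\end{equation}
For vectors with zero sum, $\langle v',T_0v\rangle=\sum_ja_jV_j'V_j$ and
$\|v\|^2=\sum_j(V_j-V_{j-1})^2$. The compression $T$ of $T_0$ to these vectors
is therefore symmetric, and its eigenvalues are those of Eq.~\ref{chain}.

Let $0<\rho'<\rho$, and let $d$ be the number of eigenvalues $\mu$ of $T$ with
$|\Gamma_z\mu+y|<\rho'$. In the span of their eigenvectors, let $E_I$ consist
of the $v$ for which $T_0v$ has zero sum. Then $T_0=T$ on $E_I$ and
$\dim E_I\ge d-1$. By Eq.~\ref{eff}, with probability tending to one the
hypotheses of the Lemma hold with
\[
\varepsilon_0=\frac{\rho+\rho'}{2\sqrt z},\qquad
\varepsilon_1=\frac{\rho-\rho'}{5\sqrt z}.
\]
Cut the circle at a fixed point, and discard the arcs that cross the cut or
fail these hypotheses. Rank the vertices of each level from the cut. Arcs that
start at ranks congruent modulo $m$ are disjoint. We apply the Lemma to each
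residue class, average over the $m$ classes, and sum over levels. This gives
\[
\PP(|\sqrt z\,\Theta-y|<\rho)\ge\frac{\E\,d-6}m-o(1).
\]
Let $z\to\infty$, then $m\to\infty$, then $\rho'\uparrow\rho$. We find
$\liminf\PP(\sqrt z\,\Theta\in J)\ge\PP(-\Gamma\mu\in J)$ for every bounded
open interval $J$, and hence for every open set. This proves Theorem 2.

\medskip
For Theorem 1(a), the arcs must be as long as possible, since each costs five
eigenvalues. Put $\tau=\varepsilon\sqrt z$. We may assume $\tau\ge8$. Take
$\lambda=k$, and consider only pairs $(I,k)$ with $n\ge1$. Call such a pair
\emph{good} if
\[
Z:=p\,(n+h+\sqrt p)\le\varepsilon\Delta/12,
\]
and \emph{bad} otherwise. By Eq.~\ref{small}, a good pair meets the hypotheses
of the Lemma with $E_I=\mathbb R^S$ and
$\varepsilon_0=\varepsilon_1=\varepsilon/3$.

We claim that a fixed arc with $1\le\ell\le z/2$ belongs, on average, to at
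most $C\ell^2/\tau$ bad pairs. By (i) we may work with a Poisson process.
Condition on all the $X_j$ and label levels by $k-q_0(0)$, so that each $Z$ is
determined. By Eq.~\ref{walk}, $\Delta\ge\min_j|D_j|-2p$. By Eq.~\ref{D}, each
$D_j$ is a Poisson variable of mean at least $z/2$ plus an independent
integer, so it takes no value with probability above $C/\sqrt z$. Therefore
\begin{equation}\label{bad}
\PP(\text{bad}\mid X_{-3},\dots,X_3)\le CZ/\tau .
\end{equation}
It remains to show that $\E\sum Z\le C\ell^2$, where the sum runs over the $R$
levels that occur in $X_0$. We have
\begin{equation}\label{sumZ}
\sum Z\le p^2+p^{3/2}R+p\sqrt R\,\Big(\sum_{k\in\mathbb Z}h_k^2\Big)^{1/2},
\end{equation}
where $h_k$ is the value of $h$ for level $k$. Here $\E p^4\le C\ell^4$, and
$\E R^2\le C\ell$ by Doob's inequality for the walk $q_0$.

The function $H$ is a discrete form of the Hilbert transform of Brownian local
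time~\cite{by}, and we bound it accordingly. For an interval
$J\subset[0,\ell]$, let $n_i(J)$ count the points of $X_0\cap J$ with level
$i$. Hilbert's inequality~\cite{mv} states that
\[
\sum_k\Big(\sum_{i\ne k}\frac{n_i(J)}{i-k}\Big)^2\le\pi^2\sum_in_i(J)^2 .
\]
The increments of $q_0$ are independent of $X_0$, and
$\PP(q_0(s)=q_0(t))\le C|s-t|^{-1/2}$. The right side thus has mean at most
$C|J|^{3/2}$ when $|J|\ge1$.

Bisect $[0,\ell]$ repeatedly until the pieces have length in $[1,2)$. Any
$[0,t]$ consists of at most one piece from each generation and part of one
smallest piece. The largest contribution to $|H|$ from part of a smallest
piece $J$, squared and summed over $k$, is at most $C\,\#(X_0\cap J)^2$. We
bound the maximum over each generation by the root of the sum of squares.
Minkowski's inequality then gives
\begin{align*}
\Big(\E\sum_kh_k^2\Big)^{1/2}
&\le C\sum_{i\ge0}\big[2^i(2^{-i}\ell)^{3/2}\big]^{1/2}+C\sqrt\ell\\
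&\le C\ell^{3/4}.
\end{align*}
By the Cauchy--Schwarz inequality, each term in Eq.~\ref{sumZ} has mean at
most $C\ell^2$. This proves the claim.

Now bisect the whole circle repeatedly, and use the generations with lengths
in $[1,\tau^{2/3}]$. The largest of these lengths, $\ell_*$, exceeds
$\tau^{2/3}/2$. Start with all pairs of length $\ell_*$, whose expected number
is at most $(N/\ell_*)\E R\le CN\ell_*^{-1/2}$. Keep each good pair. Replace
each bad pair by those of its two halves in which its level occurs, and
repeat. In the last generation, discard the bad pairs. Each bad pair creates
at most two new ones, so the expected number of pairs kept is at most
\[
CN\ell_*^{-1/2}+\sum_{\ell\le\ell_*}\frac N\ell\,\frac{C\ell^2}\tau
\le CN\tau^{-1/3},
\]
where the sum is over the generations. In the last generation $\ell<2$ and
$\sum nZ\le3p^4$, so by Eq.~\ref{bad} the expected number of discarded
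vertices is at most $CN/\tau$.

The arcs kept for a given $k$ are disjoint. By the Lemma they yield at least
$\sum(n-5)$ eigenvalues in $[k-\varepsilon,k+\varepsilon]$. These intervals
are disjoint, and every vertex not discarded is counted in exactly one $n$. On
average, then, at most $CN\tau^{-1/3}$ eigenvalues lie outside them. This
proves Theorem 1(a).

\medskip
For Theorem 1(b), we build approximate eigenvectors at $\lambda=k+\theta$ on
arcs where the level stays unusually close to $k$. Decrease $\delta$ if
necessary so that $(1+\delta)\theta_0<\frac12$. Put
\[
\beta=1-\pi\theta\cot\pi\theta=\sum_{j\ge1}\frac{2\theta^2}{j^2-\theta^2}.
\]
Then $\beta\ge0$ and $1-\beta\ge\pi\theta_0\cot\pi\theta_0>0$. We will choose,
in this order, a large $b$, a small $\eta$, a large integer $A$, and a large
$\tau_0$, all depending only on $\delta$ and $\theta_0$. Set
\[
w=\big\lceil(b|\theta|\sqrt z/A^2)^{1/3}\big\rceil,\quad
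\ell=Aw^2,\quad\nu=\tfrac32Aw .
\]
As $\tau_0\to\infty$, both $w$ and $z$ tend to infinity, while
$\ell=O(z^{1/3})$. Start an arc of length $\ell$ at a vertex, and let $k$ be
its level. Call the arc \emph{regular} if $p\le8\ell$, if
$-\operatorname{sgn}(\theta)D_j\in[\sqrt z,2\sqrt z]$ for $1\le|j|\le2$, and
if for all $s\in[0,1]$
\begin{gather}
|X_{\pm1}(\ell s)/\ell-s|\le\eta,\label{r1}\\
|\#(S\cap[0,\ell s])/\nu-s|\le\eta,\label{r2}\\
|\theta H(\ell s)/\nu-\beta s|\le\eta.\label{r3}
\end{gather}

We first show that the probability of being regular is bounded below. By (ii),
we can take the $X_j$ to be Poisson processes, continued to all $t\ge0$.
Divide the walk $q_0-k$ into cycles, each a stay at $0$ followed by an
excursion. A cycle reaches $\pm w$ with probability $1/w$. The first $4Aw$
cycles therefore all avoid $\pm w$ with probability at least $4^{-4A}$.
Conditioned on this event they remain independent and identically distributed.

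The walk started at $i>0$ and stopped at $0$ or $w$ spends mean time
\[
\min(i,j)\,[1-\max(i,j)/w]\le\min(i,j)
\]
at $j$. From $j$ it reaches $0$ first with probability $1-j/w$. A conditioned
cycle thus spends mean time $\frac12$ at $0$, and mean time
$\frac12(1-|j|/w)^2/(1-1/w)$ at $j$ for $0<|j|<w$. Its mean duration is
asymptotic to $w/3$, it contains $\frac12$ a point of $S$ on average, and its
mean contribution to $\theta H$ is $\beta/2+o(1)$, uniformly in $\theta$.

By the Markov property, the second moment of the duration is at most
$C\sum_{i,j<w}\min(i,j)\le Cw^3$. That of the total variation of $H$ in a
cycle is at most $C+C\sum_{i,j<w}\min(i,j)/(ij)\le Cw$, and that of the number
of points of $S$ is at most $C$. Apply Kolmogorov's inequality to the partial
sums over the $4Aw$ cycles, and Chebyshev's inequality to the largest
contribution of a single cycle. With conditional probability at least
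$\frac12$, the resulting errors are at most $C\ell/\sqrt A$ in time and
$C\nu/\sqrt A$ in the other two quantities. For large $A$ and $\tau_0$, the
cycles then cover $[0,\ell]$, and Eqs.~\ref{r2} and \ref{r3} hold.

Equation~\ref{r1} and $p\le8\ell$ fail with unconditional probability $o(1)$.
By (ii), the conditions on the $D_j$ have conditional probability bounded
below. So the arc is regular with probability at least some
$c_1(\delta,\theta_0)>0$.

Consider now a regular arc. In what follows, constants in $O(\cdot)$ may
depend on $b$ but not on $\eta$ or $A$, and $\tau_0$ is as large as needed. We
have $\kappa\le16\ell/\sqrt z\to0$ and $q_{\pm1}(t)-\lambda=D_{\pm1}(1+o(1))$.
The function
\[
Q(s)=-\frac\nu\theta\sum_\pm\sum_{t\in X_{\pm1},\,t\le\ell s}
\frac1{q_{\pm1}(t)-\lambda}
\]
is therefore nondecreasing, and $Q(s)=\sigma s+O(\eta)$ with
\[
\sigma=-\frac{\nu\ell}\theta\Big(\frac1{D_1}+\frac1{D_{-1}}\Big)\in[b,4b].
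\]
Fix once and for all a six-dimensional space of smooth functions $\chi$ with
compact support in $(0,1)$. With $\Omega^2=\sigma(1-\beta)$, define
\[
\gamma(s)=\chi(s)\cos\Omega s,\quad g=\gamma''/\sigma-\beta\gamma,\quad
v(t)=g(t/\ell).
\]
These are linear in $\chi$, so we may normalize $\|\chi\|_{L^2}=1$. Then
$g+\gamma=(\gamma''+\Omega^2\gamma)/\sigma$ has $L^2$ norm at most
$C/\sqrt b$. Also $\|\gamma\|_{L^2}^2\to\frac12$ as $b\to\infty$, uniformly in
$\chi$. Choose $b$ so that
\begin{equation}\label{packet}
\|g\|_{L^2}\ge\tfrac12,\qquad\|g+\gamma\|_{L^2}\le\delta/8 .
\end{equation}

To follow the recursion with this input, put $F(s)=U_0(\ell s)/\nu$ and
$\widehat G(s)=G(\ell s)/\theta$. By Eq.~\ref{r2} and summation by parts,
$V(\ell s)/\nu=\int_0^sg+O(\eta)$. By Eq.~\ref{r3}, $|\theta|h\le2\nu$.
Equations~\ref{K} and \ref{U} give
\begin{gather*}
K(\ell s)\le2|\theta|\int_{[0,s]}|F|\,dQ,\\
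|F(s)|\le O(1)+8\int_{[0,s)}|F|\,dQ .
\end{gather*}
By the discrete Gronwall inequality, $F=O(1)$ and $K(\ell)=O(|\theta|)$. Thus
$\widehat G$ has variation $O(1)$. Summing by parts in Eq.~\ref{U} and using
Eq.~\ref{r3}, we get
\begin{equation}\label{F}
F(s)=\int_0^s(g+\beta\widehat G)+O(\eta).
\end{equation}
In particular, $F$ is within $O(\eta)$ of a function with Lipschitz constant
$O(1)$. We may therefore replace $dQ$ by $\sigma\,ds$ in Eq.~\ref{G}, which
gives
\begin{equation}\label{Ghat}
\widehat G(s)=\sigma\int_0^sF+O(\eta).
\end{equation}
Without the error terms, Eqs.~\ref{F} and \ref{Ghat} are solved by
$F=\gamma'/\sigma$ and $\widehat G=\gamma$. Gronwall's inequality now gives
$\widehat G=\gamma+O(\eta)$ uniformly.

The residual at $t\in S$ is $-\theta(g+\widehat G)(t/\ell)$. By Eq.~\ref{r2},
$\sum_{t\in S}\phi(t/\ell)^2=\nu[\|\phi\|_{L^2}^2+O(\eta)]$ for $\phi=g$ and
for $\phi=g+\gamma$. For small $\eta$, Eq.~\ref{packet} thus gives
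$\|v\|\ge\sqrt\nu/3$ and $e_0\le\delta|\theta|\|v\|/2$. In particular, the
inputs $v$ form a six-dimensional space. For the other error,
\[
\frac{e_1}{|\theta|\|v\|}\le\frac{\kappa\sqrt p\,K(\ell)}{|\theta|\|v\|}
=O\big(Aw^{5/2}/\sqrt z\big).
\]
This is at most a constant times $z^{-1/12}$, so it is below $\delta/4$ for
large $\tau_0$. By the Lemma, each arc in a disjoint family of regular arcs of
level $k$ contributes an eigenvalue within $\delta|\theta|$ of $k+\theta$.

A regular arc contains at most $2\nu$ vertices of its own level. Cut the
circle, and for each level select disjoint regular arcs greedily from left to
right. This keeps at least a fraction $1/(2\nu)$ of those that avoid the cut.
Summing over levels,
\[
\PP(|\Theta-\theta|\le\delta|\theta|)\ge\frac{c_1-\ell/N}{2\nu}
\ge c\,(|\theta|\sqrt z)^{-1/3}.
\]
This completes the proof of Theorem 1.

\medskip
The collapse is very slow, which may be why it has gone unnoticed. The
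histogram in Ref.~\cite{ngb} has $z=10$. The simulations in Ref.~\cite{sd1}
reach $z=32$, where $z^{-1/6}$ still exceeds one half. They show dips in the
continuous part next to the integers, most clearly at small $z$. Theorem 2
implies that at large enough $z$ the weight accumulates near the integers
instead.

Our construction relies on the boundary of a neighborhood consisting of two
points, and we make no claim about higher dimensions. We have also not shown
that the fraction of eigenvalues between the peaks converges after
multiplication by $z^{1/6}$.

The collapse affects dynamics on the graph. If all eigenvalues of $\LL$ were
integers, the tight-binding evolution $e^{-it\LL}$ would have period $2\pi$.
Start this evolution from the unit vector $\psi$ at a uniformly chosen vertex.
After an integer number $M\ge1$ of periods,
\[
\E\|e^{-2\pi iM\LL}\psi-\psi\|^2=4\,\E\sin^2(\pi M\Theta).
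\]
By Theorem 1(a), the right side is at most
\[
8\pi^2M^2\!\int_0^{1/(\pi M)}\!\!\varepsilon\,
\PP(|\Theta|>\varepsilon)\,d\varepsilon\le C(M/\sqrt z)^{1/3}.
\]
Theorem 1(b), with $\theta=1/(4M)$, $\delta=\frac12$, and $\theta_0=\frac14$,
gives a lower bound of the same order for $M\le\sqrt z/(4\tau_0)$. A wave
released at a typical vertex therefore returns there almost perfectly at the
times $2\pi M$, as long as $M\ll\sqrt z$.

In summary, for RGGs on a circle with $r\le1/8$ and large mean degree, the
integers attract almost the whole ensemble-averaged Laplacian spectrum. Orbits
place one third of it exactly on them. The remaining two thirds form lines of
width $z^{-1/2}$ whose shape is set by a disordered chain, and only a fraction
of order $z^{-1/6}$ stays a fixed distance away.

\end{document}
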